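\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\n}{\mathbf{n}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ah}{\hat{\mathbf{a}}}
\newcommand{\bh}{\hat{\mathbf{b}}}
\newcommand{\pib}{\boldsymbol\pi}
\newcommand{\mub}{\boldsymbol\mu}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sign}{sign}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Consistency for Estimating Markov Chains\\ from Noisy Aggregate Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a Markov transition matrix from noisy counts of a population. Bernstein and Sheldon showed that a method of moments estimator is consistent when the number of time steps $T$, the number of independent realizations $K$, or both, grow. Their proof treats the two limits separately and handles large $T$ through the autocovariance of products of counts. We replace both cases by one inequality. Each sample moment is an average of small, widely spaced subsample averages, and the expected error of each of these is at most $1+o(1)$ times that of an independent sample of the same size. Consistency then follows from the law of large numbers for independent variables. The noise needs only a finite mean. The same comparison, applied to two terms, gives the $\Oh(1/TK)$ convergence rates.
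\end{abstract}

\section{Introduction}

Ecological surveys, censuses and privacy-preserving data releases often report how many individuals occupy each state, but not who moved where. The reported counts are usually inexact as well. One would still like to learn how individuals move.

Here the individuals follow a common Markov chain with transition matrix $P$. Noisy counts of $N$ individuals are recorded at $T$ consecutive times in each of $K$ independent realizations. For exact counts, consistency of least squares is classical \citep{vdP}. For noisy counts, \citet{BS} introduced a method of moments estimator, and their main theorem says that it converges in probability to $P$ when $T$, $K$ or both tend to infinity. Identifying $P$ from the moments is a short calculation. The work lies in showing that the sample moments converge, since their terms are dependent.

There are two established ways to do this work. The first is to bound covariances, as in Markov's proof of the weak law for finite chains \citep[see][Section 3]{Ver}. Bernstein and Sheldon take this route for $T\to\infty$. They expand the autocovariance of a product of two counts as a sum over quadruples of individuals and apply a criterion for mean ergodicity. Among the overlapping quadruples they work out the case of four equal individuals. The other cases, and the passage from exact to noisy counts, are left to the reader. That passage needs an additional argument, because the theorem allows noise of infinite variance.

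The second way is to quote ergodic theory. The $N$ individuals jointly form an irreducible chain, a stationary hidden Markov process over such a chain is ergodic \citep[Lemma 1]{Ler}, and Birkhoff's theorem applies. This is brief, but the quoted results contain the whole difficulty. They can be replaced by a decomposition at return times \citep[see][Section 3.1.5, for fully observed chains]{PM}, at the price of handling a random number of excursions of random length. The limit $K\to\infty$ is then a further case.

Our contribution is a proof that reduces every case to that of independent data. We write the probability of a few widely spaced pieces of the data as a product, compare it factor by factor with the product for independent pieces, and apply the triangle inequality. There is no autocovariance, ergodic theorem or stopping time. The noise is dealt with in one sentence, and $T$ and $K$ enter only through the number of terms being averaged.

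The ingredients are not new. Writing a dependent average as a mixture of averages along arithmetic progressions is a device of \citet[Section 5]{Hoe}. Replacing separated blocks by independent copies is S.~N.~Bernstein's blocking method \citep[see][]{Yu}. The closest use of it that we know is by \citet{Lec}, who compares spaced windows of a hidden Markov model with independent ones in Kullback--Leibler divergence. We compare them by a ratio of probabilities, as in the $\psi$-mixing condition \citep{BHK,Bra}. The brevity comes from two choices. A ratio bound applies directly to unbounded functions. Holding the \emph{number} of windows fixed while their spacing grows means that no mixing rate has to be balanced against the sample size.

We fix the model in Section~\ref{sec:model}, rederive the moment identities and state the estimator in Sections~\ref{sec:mom} and~\ref{sec:noisy}, and prove consistency and rates in Section~\ref{sec:theory}. The proof of consistency uses nothing from the appendix.

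\section{Model and Problem Statement}
\label{sec:model}

We use the model of \citet{BS}. The matrix $P$ is ergodic (irreducible and aperiodic) on $\{1,\dots,S\}$, with stationary distribution $\pib$. In one realization, $N$ individuals start independently from $\pib$ and move independently according to $P$. The vector $\n_t$ counts the individuals in each state at time $t$. We observe vectors $\y_t\in\mathbb R^S$ such that:
\begin{enumerate}
\item[(i)] given all the trajectories, the $\y_t$ are independent, and $\y_t$ has law $p(\cdot\mid\n_t)$;
\item[(ii)] the law $p(\cdot\mid\n)$ has mean $A\n$, where $A$ is a known invertible matrix.
\end{enumerate}
The data $\y_t^{(k)}$, for $1\le t\le T$ and $1\le k\le K$, come from $K$ independent realizations. Throughout, $T\ge2$, and $N$, $P$ and $p$ are fixed.

\paragraph{Stationarity.}
Condition (i) spells out the graphical model in Figure~1 of \citet{BS}, together with the assumption in their Section~4.2 that the noise model is stationary. In particular, the law of $(\y_t^{(k)},\y_{t+1}^{(k)})$ does not depend on $t$ or $k$.

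\paragraph{Standard facts.}
We use two. The first, on which the original proof also rests, is the convergence theorem for finite ergodic chains \citep[Theorem 4.9]{LPW}: for all states $i,j$,
\begin{equation}
\label{eq:conv}
P^d(i,j)\to\pi(j)>0\qquad\text{as }d\to\infty .
\end{equation}
The convergence is geometric, but we need this only for the rates. The second is the law of large numbers for independent, identically distributed variables $Z_\ell$ with mean zero:
\begin{equation}
\label{eq:lln}
\E\Big|\frac1R\sum_{\ell=1}^R Z_\ell\Big|\to0\qquad\text{as }R\to\infty .
\end{equation}
(To see this, split $Z_\ell$ into two centered parts, one bounded by some $B$ and the other of mean absolute value at most $\varepsilon$. The left side is then at most $B/\sqrt R+\varepsilon$.)

\section{Method of Moments}
\label{sec:mom}

The identities in this section and the next are from \citet{BS}, who credit the covariance formula to \citet{Liu}. We include their proofs. Write $D=\diag(\pib)$.

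\begin{proposition}
\label{prop:moments}
$\E\,\n_1=N\pib$ and $\cov(\n_1,\n_2)=N(DP-\pib\pib^\top)$.
\end{proposition}
\begin{proof}
Let $x_1,x_2$ be the first two states of one individual, and let $\e_i$ be the $i$th unit vector. Then $\E\,\e_{x_1}=\E\,\e_{x_2}=\pib$ and $\E[\e_{x_1}\e_{x_2}^\top]=DP$. The pair $(\n_1,\n_2)$ is a sum of $N$ independent copies of $(\e_{x_1},\e_{x_2})$.
\end{proof}

\section{Noisy Observations}
\label{sec:noisy}

\begin{proposition}
\label{prop:noise}
The vector $\y_1$ and the matrix $\y_1\y_2^\top$ are integrable, and
\[
\m:=\E\,\y_1=NA\pib,\qquad C:=\cov(\y_1,\y_2)=NA(DP-\pib\pib^\top)A^\top .
\]
\end{proposition}
\begin{proof}
There are finitely many count vectors, so (ii) gives $\E[\|\y_t\|\mid\n_t]\le B$ for some constant $B$. By (i), $\E[\|\y_1\|\,\|\y_2\|]\le B^2$. Conditioning on the trajectories gives $\E\,\y_1=A\,\E\,\n_1$ and $\E[\y_1\y_2^\top]=A\,\E[\n_1\n_2^\top]A^\top$. Now apply Proposition~\ref{prop:moments}.
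\end{proof}

\paragraph{The estimator.}
Algorithm~1 of \citet{BS} forms the sample moments
\[
\hat\m=\frac1{TK}\sum_{k=1}^K\sum_{t=1}^T\y_t^{(k)},\qquad
\hat C=\frac1{(T-1)K}\sum_{k=1}^K\sum_{t=1}^{T-1}(\y_t^{(k)}-\hat\m)(\y_{t+1}^{(k)}-\hat\m)^\top ,
\]
and then computes
\begin{equation}
\label{eq:est}
\hat\mub=\frac{A^{-1}\hat\m}{\mathbf 1^\top A^{-1}\hat\m},\qquad
\hat\Sigma=A^{-1}\hat CA^{-\top},\qquad
\hat P=\diag(\hat\mub)^{-1}\big(N^{-1}\hat\Sigma+\hat\mub\hat\mub^\top\big).
\end{equation}
If a denominator vanishes, $\hat P$ may be given any value. By Proposition~\ref{prop:noise}, substituting $(\m,C)$ for $(\hat\m,\hat C)$ in \eqref{eq:est} gives $\hat\mub=\pib$ and $\hat P=P$. The denominators at that point are $N$ and the $\pi(i)$, which are positive. So $\hat P$ is a smooth function of $(\hat\m,\hat C)$ near $(\m,C)$.

\section{Theoretical Analysis}
\label{sec:theory}

The sample moments are built from single observations and from adjacent pairs. For $w\in\{1,2\}$, call $w$ consecutive observations in one realization a \emph{window} of width $w$. List all windows of that width, one realization after another and in time order within each, as
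\[
W_1,\dots,W_M,\qquad M=K(T-w+1)\ge TK/2 .
\]
They all have the same law. Let $W_1^*,W_2^*,\dots$ be independent windows with this law, each generated by its own realization. For a real function $f$ of a window, write $\bar f=\frac1M\sum_{s=1}^Mf(W_s)$. Finally, for $L\ge2$ put
\[
c_L=\sup_{d\ge L-1}\ \max_{i,j}\ \frac{P^d(i,j)}{\pi(j)} .
\]
We have $c_L\ge1$ because $P^d(i,\cdot)$ and $\pib$ both sum to one, and $c_L\to1$ by \eqref{eq:conv}.

\paragraph{Consistency.}
The following is Theorem~1 of \citet{BS}.

\begin{theorem}
\label{thm:consistency}
The estimator $\hat P$ converges in probability to $P$ whenever $TK\to\infty$. This covers $T\to\infty$ with $K$ fixed, $K\to\infty$ with $T$ fixed, and every joint limit.
\end{theorem}

\begin{proof}
\emph{Step 1: compare spaced windows with independent ones.}
If any two of the indices $s_1,\dots,s_R$ differ by at least $L\ge2$, then for every measurable $g\ge0$,
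\begin{equation}
\label{eq:compare}
\E\,g(W_{s_1},\dots,W_{s_R})\le c_L^{NR}\;\E\,g(W_1^*,\dots,W_R^*).
\end{equation}
Indeed, the selected windows do not overlap. Number the individuals $1,\dots,N$ in each realization, and consider the probability that the individual with a given number takes prescribed states in each selected window. By the Markov property, this is a product with one factor for entering each window and, if $w=2$, one for the transition inside it. The factor for entering in state $j$ is $\pi(j)$ if the window is the earliest selected in its realization. Otherwise it is $P^d(i,j)\le c_L\pi(j)$, where $i$ is the last state in the preceding selected window and $d\ge L-1$. For independent windows the product is the same, except that every entry factor is $\pi(j)$. Multiplying over the $N$ individuals, we see that each configuration of hidden states is at most $c_L^{NR}$ times as likely in the selected windows as in independent ones. By (i), the conditional expectation of $g$ given that configuration is the same in both cases. Summing over configurations proves \eqref{eq:compare}.

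\emph{Step 2: average.}
We show that $\bar f\to\E f(W_1)$ in $L^1$ whenever $f(W_1)$ is integrable. We may assume $\E f(W_1)=0$. Fix $R$, take $M\ge2R$, and put $L=\lfloor M/R\rfloor$. Reading indices modulo $M$, we have
\[
\bar f=\frac1M\sum_{s=1}^M\Big(\frac1R\sum_{\ell=1}^Rf(W_{s+\ell L})\Big),
\]
because a cyclic shift only permutes the windows. The $R$ indices in each inner average are at least $L$ apart on the cycle, hence also in the list $1,\dots,M$. The triangle inequality and \eqref{eq:compare} give
\[
\boxed{\ \E|\bar f|\ \le\ c_{\lfloor M/R\rfloor}^{NR}\ \E\Big|\frac1R\sum_{\ell=1}^Rf(W_\ell^*)\Big| .\ }
\]
As $TK\to\infty$ with $R$ fixed, the first factor tends to $1$. The second does not depend on $T$ or $K$, and by \eqref{eq:lln} it is arbitrarily small for large $R$. Hence $\E|\bar f|\to0$.

\emph{Step 3: substitute.}
Let $\ah$, $\bh$ and $\hat G$ be the averages of $\y_t$, $\y_{t+1}$ and $\y_t\y_{t+1}^\top$ over the windows $(\y_t,\y_{t+1})$ of width two. Recall that $\hat\m$ is the average of the windows of width one. Expanding the definition of $\hat C$ gives
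\begin{equation}
\label{eq:expand}
\hat C=\hat G-\ah\hat\m^\top-\hat\m\bh^\top+\hat\m\hat\m^\top .
\end{equation}
By Proposition~\ref{prop:noise}, Step 2 applies to every entry of these four averages. So $\hat\m,\ah,\bh\to\m$ and $\hat G\to C+\m\m^\top$ in probability. Therefore $(\hat\m,\hat C)\to(\m,C)$, and $\hat P\to P$ by continuity of \eqref{eq:est}.
\end{proof}

Bernstein and Sheldon mention two extensions, and both follow at once. First, $A$ and $N$ may be replaced by consistent estimates, since \eqref{eq:est} is jointly continuous in them and the moments. Second, when $T\to\infty$ the initial distribution may be arbitrary. The law of one realization is then at most $(\min_i\pi(i))^{-N}$ times its stationary law, so its window averages still converge in $L^1$ to the stationary means. The triangle inequality extends this to $K$ realizations, uniformly in $K$.

\paragraph{Convergence Rates.}
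The case $R=2$ of \eqref{eq:compare} gives Theorem~2 of \citet{BS}. That theorem is stated without moment conditions and calls $\hat\Sigma$ unbiased as $TK\to\infty$. We make both points precise. Appendix~\ref{app:assumptions} shows that the fourth moment below is necessary and that the bias need not vanish in finite samples. We also obtain a rate for the transition matrix, which they studied experimentally. Let $\tilde P$ be $\hat P$ with each entry clipped to $[0,1]$.

\begin{theorem}
\label{thm:rates}
If $\E\|\y_1\|^2<\infty$, then $\hat\m$ is unbiased, $\hat\Sigma$ has bias $\Oh(1/TK)$, and $\hat\m$ and $\tilde P$ have mean squared error $\Oh(1/TK)$. If $\E\|\y_1\|^4<\infty$, then $\hat\Sigma$ also has mean squared error $\Oh(1/TK)$. The constants depend on $N$, $P$ and $p$.
\end{theorem}

\begin{proof}
Let $f(W_1)$ have mean zero and finite variance $\sigma^2$. For $L\ge2$, take $g(W,W')=(f(W)+f(W'))^2$ in \eqref{eq:compare}. This gives
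\[
2\sigma^2+2\cov\big(f(W_s),f(W_{s+L})\big)\le 2c_L^{2N}\sigma^2 .
\]
Covariances at lags $0$ and $1$ are at most $\sigma^2$. Summing over pairs of windows,
\begin{equation}
\label{eq:var}
\var(\bar f)\le\frac{\sigma^2}{M}\Big(3+2\sum_{L\ge2}\big(c_L^{2N}-1\big)\Big)=\Oh(1/TK),
\end{equation}
since $c_L\to1$ geometrically. If $\E\|\y_1\|^2<\infty$, then $\E[\|\y_1\|^2\|\y_2\|^2]<\infty$ by the argument of Proposition~\ref{prop:noise}. So each entry of $\hat\m,\ah,\bh,\hat G$ is unbiased for its limit and has variance $\Oh(1/TK)$. The claims about $\hat\Sigma$ and $\tilde P$ follow by the algebra in Appendix~\ref{app:rates}.
\end{proof}

\appendix

\section{Extra Proofs}

\subsection{Remaining Details for Theorem~\ref{thm:rates}}
\label{app:rates}

Since $\hat\Sigma=A^{-1}\hat CA^{-\top}$, the claims about $\hat\Sigma$ can be checked for $\hat C$.

\paragraph{Bias.}
Each of the three products in \eqref{eq:expand} has expectation $\m\m^\top$ plus the covariance of its two factors. That covariance is $\Oh(1/TK)$ by \eqref{eq:var} and Cauchy--Schwarz. As $\E\hat G=C+\m\m^\top$, we get $\E\hat C=C+\Oh(1/TK)$.

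\paragraph{Error of $\tilde P$.}
Collect the entries of $\hat\m,\ah,\bh,\hat G$ in a vector $V$. By \eqref{eq:est} and \eqref{eq:expand}, $\hat P$ is a function of $V$ that equals $P$ at $\E V$ and is Lipschitz on a ball of some radius $\delta>0$ around it. Neither this function nor $\E V$ depends on $T$ or $K$. Clipping does not increase the error, and outside the ball $\|\tilde P-P\|_F\le S\le S\|V-\E V\|/\delta$. So $\|\tilde P-P\|_F$ is always at most a constant times $\|V-\E V\|$, and \eqref{eq:var} applies.

\paragraph{Error of $\hat C$.}
Subtracting $\m$ from every observation leaves $\hat C$ unchanged, so we may use \eqref{eq:expand} with centered observations. Then $\hat G$ has mean $C$ and entrywise variance $\Oh(1/TK)$. By Cauchy--Schwarz, it remains to show that each entry $\bar f$ of the centered $\hat\m,\ah,\bh$ satisfies $\E\bar f^{\,4}=\Oh(1/TK)$. Put $\sigma^2=\E f(W_1)^2$ and $\Delta=\overline{f^2}-\sigma^2$. Jensen's inequality gives $\bar f^{\,2}\le\sigma^2+\Delta$, so
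\[
\bar f^{\,4}\le\sigma^2\bar f^{\,2}+\Delta\bar f^{\,2}\le\sigma^2\bar f^{\,2}+\tfrac12\Delta^2+\tfrac12\bar f^{\,4}.
\]
Hence $\E\bar f^{\,4}\le2\sigma^2\var(\bar f)+\var(\overline{f^2})$. Both terms are $\Oh(1/TK)$, by \eqref{eq:var} applied to $f$ and to $f^2-\sigma^2$. \qed

\subsection{The Assumptions}
\label{app:assumptions}

\paragraph{Fourth moments are necessary for the rate of $\hat\Sigma$.}
Suppose $\E\,y_1(i)^4=\infty$. Then the conditional fourth moment is infinite for some count vector of positive probability. Condition on all trajectories and on all observations except $\y_1^{(1)}$. By \eqref{eq:expand}, $\hat C(i,i)$ is a quadratic polynomial in $y_1^{(1)}(i)$ with leading coefficient
\[
\frac1{TK}\Big(\frac1{TK}-\frac1{(T-1)K}\Big)\ne0 .
\]
So $\hat C$, and with it $\hat\Sigma$, has infinite mean squared error for every $T$ and $K$.

\paragraph{The bias need not be zero.}
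For $T=2$ and $K=1$ we have $\hat C=-\frac14(\y_1-\y_2)(\y_1-\y_2)^\top$. With exact counts, $S\ge2$, and all rows of $P$ equal to $\pib^\top$, this has nonzero mean, although $C=0$.

\paragraph{Independence of the noise must be joint.}
Proposition~3 of \citet{BS} writes the independence of the noise for two times at once, while their graphical model gives the joint independence in (i). The pairwise condition alone would not imply Theorem~\ref{thm:consistency}. Take $S=N=K=1$ and $y_t=1+\epsilon_t$, where $\epsilon_t=\sign(\xi_t+U\xi_{t+1})$, the $\xi_t$ are independent standard normal variables, and $U$ is an independent uniform sign. Given $U$, the $\epsilon_t$ are uniform signs, independent at lags of two or more. The arcsine formula for Gaussian signs gives $\E[\epsilon_t\epsilon_{t+1}\mid U]=U/3$. Unconditionally, the $\epsilon_t$ are therefore stationary, uncorrelated uniform signs, and so pairwise independent. But Chebyshev's inequality, applied given $U$, shows that $\hat P\to1+U/3\ne P$ in probability.

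\end{document}
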